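# One Example per Path: A sharp threshold for relearning a deep ReLU network from its own gates

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a ReLU network is the inner product of a *neural path feature*, which records the gates, and a *neural path value*, which records the weights. Lakshminarayanan and Singh proposed the kernel of these features, the *neural path kernel* (NPK), as a measure of the information held by the gates. They also found experimentally that a network can be retrained from its gates with little loss. We determine how many examples such retraining needs in the kernel regime when the learner is given the exact gates of the network that produces the labels.

For a Gaussian network of fixed depth $d$, width $w$ and input dimension $d_{\rm in}$, there is a sharp threshold at the number of paths, $P=d_{\rm in}w^{d-1}$. With $(1+\varepsilon)P$ examples, the test error of NPK regression tends to zero. With $(1-\varepsilon)P$ examples, it stays above a constant independent of the width. The lower bound also holds for the tangent kernel of every independently initialised value network, under any regularisation. Yet the same gates and about $d_{\rm in}w+w^2$ examples suffice for a learner that is not a kernel method. The proof rests on *dual gates*, which show that the bulk of the NPK spectrum is flat at every fixed depth.

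## 1 Introduction

A gate of a ReLU network records whether a unit is on for a given input. Once the gates are known, the output is linear in one coefficient per path, namely the product of the weights along that path. There are far more paths than weights, and a kernel method treats their coefficients as unrelated. One may hope that this costs little. The activities of different paths are strongly dependent, and the gates come from the same weights as the target, so the target might lie close to a few leading eigenfunctions of the kernel. We show that a typical network offers no such saving.

| | |
|---|---|
| Goal | *To find the number of examples a kernel method needs to relearn a network from its exact gates.* |
| Claim I (Section 3) | *Almost every path contributes its own direction of variance.* |
| Claim II (Section 5) | *One example per path is necessary and sufficient.* |

**Notation:** We write $[n]=\{1,\dots,n\}$ and $\chi(q)=\max(q,0)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\Pi_S$ is the orthogonal projection onto $S$. Limits are taken as $w\to\infty$. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of the statement, and never on $w$. An event is *overwhelming* if it fails with probability at most $\exp(-w^c)$ for large $w$.

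### 1.1 Background: Deep Gated Networks and the Neural Path Kernel

A deep gated network (DGN) [1] consists of a ReLU *feature network*, which generates gates, and a *value network*, which uses those gates in place of its own. The value network can be made $m$ times wider by repeating every gate $m$ times. Let $\phi_x$ denote the neural path feature (NPF) of an input $x$, defined in Section 2.

**Prior work** [1, Theorem 5.1 and Appendix C] initialises the value network with suitably scaled random signs, independently of the feature network. It shows that as $m\to\infty$, the tangent kernel of the value network converges to a multiple of the NPK $H(x,x')=\langle\phi_x,\phi_{x'}\rangle$. Experiments in [1, 2] show that retraining a value network on the gates of a trained network nearly restores the test accuracy.

**Open Question:** Suppose that gate learning has succeeded perfectly, so that the feature network is the target itself. How many examples does the NPK then need? Can another width or another initialisation of the value network give a better kernel?

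### 1.2 Our Contributions

We answer both questions for Gaussian networks, in three steps.

- We attach to each gate a *dual gate*. Products of dual gates along paths are almost exactly biorthogonal to the NPFs. Consequently, outside an arbitrarily small fraction of the paths, the test error controls the error in the path coefficients up to a constant (Theorem 3.1).

- We show that a random subset of well separated vectors misses a fixed part of any direction whose inner products with them are small (Lemma 4.2). The direction is allowed to depend on the vectors. This matters because our target and our kernel share their weights.

- We locate the threshold at $n=P$, with leading constant one (Theorem 5.1). The NPK attains it, and no independently initialised DGN has a tangent kernel that does better. The number of examples needed without the kernel restriction has an exponent that does not grow with depth (Proposition 5.2).

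All proofs are in the Appendix.

## 2 Exact Gates: The Relearning Problem

### 2.1 Network, Paths and Test Error

Fix $d\ge2$ and $\gamma\in(0,1]$, and assume $w^\gamma\le d_{\rm in}\le w^{1/\gamma}$. Put $w_0=d_{\rm in}$, $w_1=\dots=w_{d-1}=w$ and $w_d=1$. Let $Z_l\in\mathbb R^{w_l\times w_{l-1}}$, $l\in[d]$, have independent $N(0,1)$ entries. The target network is
$$h_0=\frac{x}{\sqrt{d_{\rm in}}},\qquad q_l=Z_lh_{l-1},\qquad G_l=\mathbb 1\{q_l>0\},\qquad h_l=\frac{\chi(q_l)}{\sqrt w},\qquad f(x)=Z_dh_{d-1},$$
where $l\in[d-1]$. It has $d_{\rm net}=d_{\rm in}w+(d-2)w^2+w$ weights and $P=d_{\rm in}w^{d-1}$ paths. Other layer scalings, such as He initialisation, only multiply $f$ by a constant.

Inputs are uniform on the sphere of radius $\sqrt{d_{\rm in}}$, so that $\mathbb Ef(x)^2=2^{-(d-1)}$. The learner receives independent examples $(x_s,f(x_s))_{s=1}^n$ and knows the gates of every input.

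**Definition 2.1** (following [1])**.** For a path $p=(p_0,\dots,p_{d-1})$, with $p_d=1$, the NPF and the neural path value (NPV) are
$$\phi_x(p)=x(p_0)\prod_{l=1}^{d-1}G_l(p_l),\qquad v(p)=P^{-1/2}\prod_{l=1}^dZ_l(p_l,p_{l-1}).$$

We have $f(x)=\langle\phi_x,v\rangle$ and $\|\phi_x\|^2\le P$. With $\Gamma=\mathbb E_x\phi_x\phi_x^\top$, the test error of $u\in\mathbb R^P$ is
$${\rm Err}(u)=\mathbb E_x\big(\langle\phi_x,u\rangle-f(x)\big)^2=(u-v)^\top\Gamma(u-v).$$

### 2.2 Path Kernels

**Definition 2.2.** The *path kernel* of a $P\times P$ matrix $\mathcal V$ is $\phi_x^\top\mathcal V\phi_{x'}$. Its *kernel predictors* are the vectors in
$$U_n(\mathcal V)={\rm span}\{\mathcal V\phi_{x_s}:s\in[n]\}.$$

**Remark:** The NPK is the case $\mathcal V=I$. A value network with weights $\Theta$ and any repetition of the gates outputs $\langle\phi_x,u_\Theta\rangle$, where $u_\Theta(p)$ sums the values of the copies of $p$. Its tangent kernel is therefore the path kernel with $\mathcal V(p,p')=\langle\nabla u_\Theta(p),\nabla u_\Theta(p')\rangle$, as in [1, Proposition 3.1]. Ridge regression, interpolation and early-stopped kernel gradient descent from zero all return elements of $U_n(\mathcal V)$.

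## 3 Dual Gates: The Spectrum of the Neural Path Kernel

The nonzero eigenvalues of $\Gamma$ are those of the NPK as an integral operator. In bounding them from below, we must allow for units that are rarely on. These occur because the output of a hidden layer has a nonzero mean, which acts as a bias in the next layer.

**Definition 3.1** (Effective biases)**.** Let $\alpha_0=0$ and $\sigma_0=1$. For independent standard normals $b,t$, define
$$F_l(b)=\mathbb E_t\,\chi(\alpha_{l-1}b+\sigma_{l-1}t),\qquad\alpha_l^2=\mathbb EF_l(b)^2,\qquad\sigma_l^2=2^{-l}-\alpha_l^2 .$$
Here $\alpha_l,\sigma_l>0$ for $l\ge1$, the latter by strict Jensen. Let $e_0$ be the first coordinate vector. For $l\in[d-1]$, put
$$b_l=Z_le_{l-1},\qquad\bar h_l=F_l(b_l)/\sqrt w,\qquad e_l=\bar h_l/\|\bar h_l\|,$$
with $F_l$ applied entrywise. The *effective biases* $b_l(j)$ are independent standard normals. Let $J_\beta$ be the coordinate projection onto the paths with $|b_l(p_l)|\le\beta$ for all $l\in[d-1]$.

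**Lemma 3.1** (Dual gate)**.** For each $k\ge1$ there are $C_k\ge1$ and a measurable family of functions $\psi_\theta$, $\theta\in\mathbb R$, with $\|\psi_\theta\|_\infty\le C_ke^{\theta^2}$ and the following property. Both
$$\psi_\theta(t)\qquad\text{and}\qquad\psi_\theta(t)\mathbb 1\{t>\theta\}-1$$
are orthogonal, under $N(0,1)$, to all polynomials of degree less than $k$.

**Theorem 3.1.** With probability $1-o(1)$,
$$\Gamma\succeq c\;{\rm diag}\Big(\exp\Big(-C\sum_{l=1}^{d-1}b_l(p_l)^2\Big)\Big)_{p}.$$
In particular, for every $\eta>0$ there are $\beta,c_\eta>0$ such that, with probability $1-o(1)$,
$${\rm rank}\,J_\beta\ge(1-\eta)P\qquad\text{and}\qquad\Gamma\succeq c_\eta J_\beta.\tag{1}$$

**Remark:** Since ${\rm tr}\,\Gamma\le P$, at most $\eta P$ eigenvalues exceed $1/\eta$. So all but $2\eta P$ of the $P$ eigenvalues lie in $[c_\eta,1/\eta]$, which justifies Claim I.

## 4 Deleting Examples: What a Sample Cannot Span

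The first lemma says that, as long as there is room, each new NPF is far from the span of the previous ones.

**Lemma 4.1.** Fix $\eta>0$. With probability $1-o(1)$, the weights have the following property. For every $P\times P$ matrix $A$ with $\|A\|\le1$, and every subspace $S$ with $\dim S\le\|A\|_F^2-2\eta P$, the event
$${\rm dist}(A\phi_x,S)\ge c\sqrt P$$
is overwhelming over $x$. The constants are uniform in $A$ and $S$.

This alone does not prevent a small sample from nearly spanning the particular vector $v$. The next lemma supplies that step.

**Lemma 4.2** (Random deletion)**.** Let each of $\xi_1,\dots,\xi_N$ be at distance at least $1$ from the span of the others. Let $\bar v$ be a unit vector and put $y_s=\langle\xi_s,\bar v\rangle$. Suppose that
$$\sum_sy_s^2\le Y^2\qquad\text{and}\qquad\max_s|y_s|\le\delta,$$
where $Y\ge1$ and $\delta\ge1/N$. Let $I\subset[N]$ be a uniformly random set of size $n$, and put $\kappa=\frac{N-n}{64Y^2N}$. Then, with probability at least $1-e^{-\kappa/\delta}$,
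$${\rm dist}\big(\bar v,{\rm span}\{\xi_s:s\in I\}\big)^2\ge\kappa .$$

To apply this to every path kernel, we need two facts about linear images of $v$. Write $b=(b_1,\dots,b_{d-1})$.

**Lemma 4.3.**

(i) With probability $1-o(1)$, $\|v\|\le2$. If $Q$ is an orthogonal projection determined by $b$, then $\|Qv\|\ge\sqrt{{\rm rank}\,Q/P}-o(1)$ with probability $1-o(1)$, uniformly in the choice of $Q$.

(ii) Fix $\beta$. If $B$ is determined by $b$, with $\|B\|\le1$ and $B=BJ_\beta$, then $\mathbb E\langle\phi_x,Bv\rangle^2\le C$. The expectation is over the weights and $x$.

## 5 Learning with Exact Gates: The Threshold at $n=P$

**Theorem 5.1.** Fix $d\ge2$, $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$. There is $c=c(d,\gamma,\varepsilon)>0$ such that the following hold for all large $w$.

(i) Let $n\le(1-\varepsilon)P$. Let $\mathcal V$ be any matrix that is deterministic, or random and independent of the target and the sample. With probability at least $1-\varepsilon$,
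$$\inf_{u\in U_n(\mathcal V)}{\rm Err}(u)\ge c.$$

(ii) Let $n\ge(1+\varepsilon)P$. With probability $1-o(1)$, the minimum-norm NPK interpolant $\hat u$ satisfies ${\rm Err}(\hat u)\le w^{-c}$.

The next statement, proved by a standard counting argument, shows that the obstacle in (i) is the use of a kernel.

**Proposition 5.2.** Let $n\ge d_{\rm net}\log^4w$. With probability $1-o(1)$, every value network of width $w$ that uses the given gates and fits the sample exactly has test error $o(1)$, once its output is clipped to $[-\log w,\log w]$.

- **Optimality of the NPK:** Parts (i) and (ii) justify Claim II. Changing the repetition number, the initialisation law or the ridge parameter cannot lower the threshold by any fixed fraction.

- **Cost of the kernel limit:** For $d_{\rm in}=w$, the gates and $w^{2+o(1)}$ examples determine the target up to vanishing error, while the NPK needs $w^d$ examples. The infinite-width limit used in [1] to measure the gates therefore loses a factor $w^{d-2-o(1)}$.

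- **Independence** of $\mathcal V$ corresponds to the independence assumption of [1, Theorem 5.1]. It cannot be removed, since $\mathcal V=vv^\top$ learns from one example.

- **Initial output:** A linearised value network starts from some $u_0\ne0$. If $(u_0,\mathcal V)$ is independent of the target and the sample, then (i) holds for $u_0+U_n(\mathcal V)$, with error $c/2$ and probability $1-\sqrt\varepsilon$ (Appendix B.5).

- **Scope:** The depth is fixed, and the constant $c$ from our proof can be very small for large depth. The theorem concerns squared error on Gaussian targets, so it does not contradict the classification experiments of [1]. Proposition 5.2 is statistical and does not assert that gradient descent finds an exact fit.

## 6 Related Work

**Gates and paths.** Fiat et al. [3] separated gates from weights for one hidden layer. The NPF, NPV, NPK and DGN are due to [1], and the product structure of the NPK is developed in [2]. Stock and Gribonval [4] use the linear span of path activations to study identifiability. Göring et al. [5] give recent evidence that activation signs suffice for classification in trained networks. These works do not determine the sample complexity of relearning a network from its gates.

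**Tangent features.** For $d=2$, the NPF is the first-layer tangent feature studied by Ghorbani et al. [6] and by Montanari and Zhong [7]. The latter is the closest earlier work. It determines the smallest kernel eigenvalue and the test error for $n\le P/(\log P)^C$, with a target that is independent of the weights. Theorem 5.1 treats every fixed depth, both sides of $n=P$, and a target made from the same weights as the kernel. The idea that high-degree components of an activation behave like independent noise comes from [6, 7]. Nguyen et al. [8] apply it to the centred features of deep networks.

**Kernel lower bounds.** Dimension arguments such as [9] show that one fixed kernel cannot serve many nearly orthogonal targets. Ganguli and Constantinescu [10] prove exponential suboptimality of the usual tangent kernel on compositional targets. In our problem the kernel changes with the target. Moreover, once the hidden layers are fixed, the targets fill a space of dimension at most $w$.

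**Borrowed tools.** Lemma A.1 is a version of the usual kernel recursion for random networks [11]. Matching Gaussian moments with Legendre polynomials, as in Lemma 3.1, is familiar from statistical query lower bounds [12]. Lemma 4.2 starts from the standard leave-one-out identity for least squares.

## 7 Conclusion

Given the exact gates of a typical deep ReLU network, the NPK needs one example per path to relearn it, and no independently chosen path kernel does better. Far fewer examples suffice for a learner that uses the fact that path values are products of shared weights. Two questions remain open: how the error floor depends on depth, and whether the lower bound extends to kernels that are arbitrary functions of the inputs and gates.

## 8 Broader Impact

This work is theoretical. It shows that a kernel-based probe can greatly understate what the activation patterns of a network reveal.

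# Appendix

## A Concentration of the Hidden Layers and the NPFs

Besides scalar tail bounds, we use the following standard facts.

- **Lévy:** An $L$-Lipschitz function of $x$ deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/L^2}$.
- **Norms:** The event $\|Z_l\|\le3\sqrt{\max(w_l,w_{l-1})}$ is overwhelming.
- **Poincaré:** ${\rm Var}\,F\le\mathbb E\|\nabla F\|^2$ under a Gaussian law with covariance at most $I$.
- **Mehler:** Let $t,t'$ be jointly Gaussian standard normals with correlation $\rho$. If $F,F'$ are orthogonal to all polynomials of degree less than $k$, then $|\mathbb EF(t)F'(t')|\le|\rho|^k\|F\|_{L^2}\|F'\|_{L^2}$.

By Markov's inequality, an event that is overwhelming jointly in the weights and inputs is overwhelming in the inputs for an overwhelming set of weights.

Put $g_l=h_l-\langle h_l,e_l\rangle e_l$ and $\hat g_l=g_l/\|g_l\|$. If $g_l=0$, let $\hat g_l$ be a unit vector orthogonal to $e_l$, chosen by a fixed rule. With $t_l=Z_l\hat g_{l-1}$, which depends on $x$, we have
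$$q_l=\langle h_{l-1},e_{l-1}\rangle\,b_l+\|g_{l-1}\|\,t_l.\tag{2}$$

**Lemma A.1.** For independent inputs $x,x'$ and $0\le l\le d-1$, it is overwhelming that
$$|\langle h_l(x),e_l\rangle-\alpha_l|,\qquad\big|\|g_l(x)\|-\sigma_l\big|,\qquad|\langle g_l(x),g_l(x')\rangle|$$
are all at most $w^{-c}$. For $l\ge1$ the same holds for $\big|\|\bar h_l\|-\alpha_l\big|$.

*Proof.* We show by induction that the Gram matrix of $(e_l,h_l(x),h_l(x'))$ is within $w^{-c}$ of the covariance $\Sigma_l$ of
$$(b,\ \alpha_lb+\sigma_lt,\ \alpha_lb+\sigma_lt'),$$
where $b,t,t'$ are independent standard normals. This gives the three displayed bounds. The case $l=0$ follows from Lévy's inequality.

Condition on the inputs and the layers before $l$. The triples $(b_l(j),q_l(x)(j),q_l(x')(j))$, $j\in[w]$, are independent centred Gaussians. Their covariance $\Sigma$ is the preceding Gram matrix. Apply the 1-Lipschitz maps $(F_l,\chi,\chi)$ to their coordinates. By Bernstein's inequality, the Gram matrix of $(\bar h_l,h_l(x),h_l(x'))$ is overwhelmingly within $w^{-1/4}$ of its conditional mean.

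Replacing $\Sigma$ by $\Sigma_{l-1}$ changes this mean by at most $C\|\Sigma-\Sigma_{l-1}\|^{1/2}$. To see this, couple the two Gaussians through matrix square roots and use $\|\Sigma^{1/2}-\Sigma_{l-1}^{1/2}\|\le\|\Sigma-\Sigma_{l-1}\|^{1/2}$.

Under $\Sigma_{l-1}$, the last two diagonal entries of the mean are $2^{-l}$, and all other entries are $\alpha_l^2$. This proves the claim about $\|\bar h_l\|$. Normalising $\bar h_l$ completes the induction. ∎

**Lemma A.2.** For an overwhelming set of weights, every matrix $Q$ with $P$ columns and $\|Q\|\le1$ satisfies
$$\Pr_x\Big[\Big|\|Q\phi_x\|-\big(\mathbb E_x\|Q\phi_x\|^2\big)^{1/2}\Big|>w^{-c}\sqrt P\Big]\le e^{-w^c}.$$

*Proof.* Let $\delta=w^{-\gamma/4}$. Define $\phi_x^\delta$ by replacing each gate $\mathbb 1\{q>0\}$ in $\phi_x$ with $\min(1,\chi(q)/\delta)$, keeping the pre-activations unchanged.

Given $h_{l-1}$, the entries of $q_l$ are independent $N(0,\|h_{l-1}\|^2)$ variables. By Lemma A.1 and Chernoff's bound, it is overwhelming that at most $C\delta w$ of them lie in $[0,\delta]$. Changing one tensor factor at a time then gives
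$$\|\phi_x-\phi_x^\delta\|\le C\sqrt{\delta P}=Cw^{-\gamma/8}\sqrt P.$$
Fix weights for which this event is overwhelming over $x$ and the norm bounds hold.

The maps $x/\sqrt{d_{\rm in}}$ and $q_l/\sqrt w$ are $Cw^{-\gamma/2}$-Lipschitz in $x$. Thus $\phi_x^\delta/\sqrt P$ is a tensor product of $d$ vectors of norm at most one, each of them $Cw^{-\gamma/4}$-Lipschitz. By Lévy's inequality, $\|Q\phi_x^\delta\|$ is overwhelmingly within $w^{-\gamma/8}\sqrt P$ of its mean.

Hence $\|Q\phi_x\|$ is overwhelmingly within $Cw^{-\gamma/8}\sqrt P$ of that same number. Since $\|Q\phi_x\|\le\sqrt P$ always, its root mean square is within $Cw^{-\gamma/8}\sqrt P$ of the number as well. ∎

## B Proofs of technical results

### B.1 Proofs of Lemma 3.1 and Theorem 3.1

**Proof of Lemma 3.1.** Let $L_0,\dots,L_{k-1}$ be the orthonormal polynomials for Lebesgue measure on $[0,1]$. Let $\zeta\sim N(0,1)$ have density $\varphi$. Put
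$$\omega_a(t)=\mathbb 1\{a<t\le a+1\}\sum_{i<k}\mathbb E[L_i(\zeta-a)]\,L_i(t-a).$$
Then $\int\omega_a\pi=\mathbb E\pi(\zeta)$ for every polynomial $\pi$ of degree less than $k$, and $|\omega_a|\le C_k(1+|a|)^k$.

Define $\psi_\theta=(\omega_\theta-\omega_{\theta-1})/\varphi$. Multiplication by $\mathbb 1\{t>\theta\}$ keeps the first term and removes the second, so both orthogonality relations hold. On the support of $\psi_\theta$ we have $1/\varphi\le\sqrt{2\pi}\,e^{(|\theta|+1)^2/2}$. This gives the stated bound after enlarging $C_k$. ∎

**Proof of Theorem 3.1.**

*Step 1: dual gates in the network.* The degree $k$ will be chosen in Step 2. Let
$$\Omega_l=\{x:|\langle h_l,e_l\rangle|\le2,\ \|g_l\|\ge\sigma_l/2\}.$$
By (2), on $\Omega_{l-1}$ we have $G_l(j)=\mathbb 1\{t_l(j)>\theta_l(j)\}$, where
$$\theta_l(j)=-\frac{\langle h_{l-1},e_{l-1}\rangle}{\|g_{l-1}\|}\,b_l(j),\qquad|\theta_l(j)|\le C_0|b_l(j)|,\qquad C_0=\frac4{\min_{i<d}\sigma_i}.$$
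Define $\Psi_l(j)=\psi_{\theta_l(j)}(t_l(j))$ on $\Omega_{l-1}$, and $\Psi_l(j)=0$ elsewhere. As a function of $x$, it satisfies
$$|\Psi_l(j)|\le D_l(j):=C_k\exp\big(C_0^2b_l(j)^2\big).$$

Let $\mathcal F_l$ be the following event, which is determined by the first $l$ layers: all their effective biases are at most $2\sqrt{\log w}$ in absolute value, and the conclusions of Lemma A.1 up to layer $l$ are overwhelming over $(x,x')$. Then $\Pr(\mathcal F_{d-1})=1-o(1)$.

Put $a=4C_0^2+d+1/\gamma$. For large $w$ we have $P\le w^a$, and $D_l(j)\le w^a$ whenever $|b_l(j)|\le2\sqrt{\log w}$. **The exponent $a$ does not depend on $k$.**

*Step 2: decorrelation.* Fix a unit $(l,j)$. Condition on the earlier layers, on the other rows of $Z_l$, and on $b_l(j)$. Assume $\mathcal F_{l-1}$ and $\|b_l\|_\infty\le2\sqrt{\log w}$. Let $\Xi$ be either $\Psi_l(j)$ or $\Psi_l(j)G_l(j)-1$. Let $R$ be a function of $x$ determined by the conditioning, with $|R|\le w^{2ad}$. Writing $\mathbb E'$ for the conditional expectation,
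$$\mathbb E'\big(\mathbb E_x[\Xi R]\big)^2=\mathbb E_{x,x'}\Big[R(x)R(x')\,\mathbb E'[\Xi(x)\Xi(x')]\Big].$$

For an overwhelming set of pairs, both inputs lie in $\Omega_{l-1}$ and $|\langle\hat g_{l-1}(x),\hat g_{l-1}(x')\rangle|\le w^{-c}$, where $c$ does not depend on $k$. For such a pair, the two thresholds are fixed by the conditioning. Since $\hat g_{l-1}\perp e_{l-1}$, the two values of $t_l(j)$ remain standard normals, and their correlation is at most $w^{-c}$ in absolute value. Lemma 3.1 and Mehler's inequality give
$$\mathbb E'\big(\mathbb E_x[\Xi R]\big)^2\le4w^{4ad+2a}\big(w^{-ck}+e^{-w^c}\big).$$

Step 3 uses at most $2dP^2$ such pairs $(\Xi,R)$. Choose the constant $k$ large enough. By Markov's inequality and a union bound, with probability $1-o(1)$ the event $\mathcal F_{d-1}$ holds and all these pairs satisfy
$$|\mathbb E_x[\Xi R]|\le\tau:=w^{-a(d+2)}.\tag{3}$$

*Step 3: dual path features.* Define
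$$\tilde\phi_x(p)=x(p_0)\prod_{l=1}^{d-1}\Psi_l(p_l),\qquad D={\rm diag}\Big(\prod_{l=1}^{d-1}D_l(p_l)\Big)_p .$$
For two paths $p,p'$, let $R_l=x(p_0)x(p_0')\prod_{i=1}^l\Psi_i(p_i)G_i(p_i')$.

If $p_l=p_l'$, apply (3) with $\Xi=\Psi_l(p_l)G_l(p_l)-1$ and $R=R_{l-1}$. If $p_l\ne p_l'$, apply it with $\Xi=\Psi_l(p_l)$ and $R=G_l(p_l')R_{l-1}$. In both cases
$$\big|\mathbb E_xR_l-\mathbb 1\{p_l=p_l'\}\,\mathbb E_xR_{l-1}\big|\le\tau.$$
Since $\mathbb E_xR_0=\mathbb 1\{p_0=p_0'\}$, we obtain
$$\mathbb E_x\tilde\phi_x\phi_x^\top=I+E,\qquad\|E\|\le dP\tau.\tag{4}$$

Next, let $T_l$ be the second moment matrix, over $x$, of the functions $x(p_0)\prod_{i=1}^l\Psi_i(p_i)/D_i(p_i)$. Thus $T_0=I$. Divide $T_l$ into blocks according to $p_l$. Each diagonal block is at most $T_{l-1}$ in the semidefinite order, because $|\Psi_l(j)/D_l(j)|\le1$. Every entry outside these blocks is at most $\tau$ in absolute value, by (3) with $\Xi=\Psi_l(p_l)$. Hence $\|T_l\|\le\|T_{l-1}\|+P\tau$, and
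$$\mathbb E_x(D^{-1}\tilde\phi_x)(D^{-1}\tilde\phi_x)^\top=T_{d-1}\preceq2I.\tag{5}$$

*Step 4: duality.* Let $r\in\mathbb R^P$. Cauchy–Schwarz, (5) and (4) give
$$\sqrt{2\,r^\top\Gamma r}\ \ge\ \big\|\mathbb E_x[D^{-1}\tilde\phi_x\langle\phi_x,r\rangle]\big\|=\|D^{-1}(I+E)r\|\ \ge\ (1-\|E\|\,\|D\|)\,\|D^{-1}r\|.$$
The last inequality uses $D\succeq I$. Since $\|E\|\,\|D\|\le dP\tau w^{ad}=o(1)$, we conclude that $\Gamma\succeq D^{-2}/4$. This is the first claim.

By the law of large numbers, ${\rm rank}\,J_\beta/P\to\Pr(|N(0,1)|\le\beta)^{d-1}$ in probability. Taking $\beta$ large gives (1). ∎

### B.2 Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Assume (1) and the conclusion of Lemma A.2. Let $Q=(I-\Pi_S)A$. Then
$$\mathbb E_x\|Q\phi_x\|^2={\rm tr}(Q\Gamma Q^\top)\ge c_\eta\|QJ_\beta\|_F^2.$$
Since $\|A\|\le1$, we have $\|\Pi_SA\|_F^2\le\dim S$ and $\|Q(I-J_\beta)\|_F^2\le\eta P$. Therefore
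$$\|QJ_\beta\|_F^2\ge\|A\|_F^2-\dim S-\eta P\ge\eta P.$$
Lemma A.2 finishes the proof. ∎

**Proof of Lemma 4.2.** For $I\subset[N]$, let $S_I={\rm span}\{\xi_s:s\in I\}$ and $V(I)=\|\Pi_{S_I}\bar v\|^2$. Write $\Pi_{S_I}\bar v=\sum_{s\in I}a_s\xi_s$. Deleting $s$ decreases $V$ by
$$\Delta_s=a_s^2\,{\rm dist}(\xi_s,S_{I\setminus s})^2,$$
so $a_s^2\le\Delta_s\le1$.

Put $W=\sum_{s\in I}\min(\Delta_s,\delta)$. Use Cauchy–Schwarz on the indices with $\Delta_s\le\delta$, and $|y_s|\sqrt{\Delta_s}\le\delta$ on the others. This gives
$$V(I)=\sum_{s\in I}a_sy_s\le\sum_{s\in I}|y_s|\sqrt{\Delta_s}\le Y\sqrt W+W.$$
In particular, $V(I)\ge1/2$ implies $W\ge1/(16Y^2)$.

Now start from $[N]$ and delete $N-n$ uniformly random indices, one at a time. At step $i$, let $X_i=1$ if the current value of $V$ is below $1/2$. Otherwise let $X_i=\min(\Delta_s,\delta)/\delta$, where $s$ is the deleted index. Then $X_i\in[0,1]$, and its mean given the past is at least $1/(16Y^2N\delta)$.

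Since $e^{-z}\le1-z/2$ on $[0,1]$, we get $\mathbb Ee^{-\sum_iX_i}\le e^{-2\kappa/\delta}$. So $\sum_iX_i\ge\kappa/\delta$ with probability at least $1-e^{-\kappa/\delta}$. On that event, either $V$ has fallen below $1/2$ or it has decreased by at least $\kappa$. In both cases its final value is at most $1-\kappa$. ∎

### B.3 Proof of Lemma 4.3

We use one expansion in both parts. Suppose that, after some conditioning, the layers are independent Gaussians with means $\mu_l$ and covariances at most $I$, and that $\mu_d=0$. Then $v=\sum_{T\subset[d-1]}v_T$, where
$$v_T(p)=P^{-1/2}\prod_{l\in T}\mu_l(p_l,p_{l-1})\prod_{l\in[d]\setminus T}(Z_l-\mu_l)(p_l,p_{l-1}).\tag{6}$$
The vectors $v_T$ are centred and mutually uncorrelated. Moreover, the products of one centred entry from each layer outside $T$ have joint covariance at most $I$, since this covariance is a tensor product of matrices that are at most $I$.

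**Part (i).** The vector $e_{l-1}$ is determined by the earlier effective biases. We may therefore generate the hidden layers as
$$Z_l=b_le_{l-1}^\top+Z_l'(I-e_{l-1}e_{l-1}^\top),$$
with standard Gaussian matrices $Z_l'$ independent of $b$. So (6) applies given $b$.

The covariance of $v_\emptyset$ is at most $I/P$, and its trace is $\prod_{l=0}^{d-2}(1-1/w_l)=1-o(1)$. Hence
$$\mathbb E[\|Qv\|^2\mid b]\ \ge\ \mathbb E[\|Qv_\emptyset\|^2\mid b]\ \ge\ 1-o(1)-\frac{P-{\rm rank}\,Q}{P}.$$

It remains to bound the variance. Layer $l$ has $N_l=w_lw_{l-1}\ge w$ entries $\theta$, and the vectors $\partial_\theta v$ have disjoint supports. The squared gradient of $\|Qv\|$ in this layer is therefore at most $\max_\theta\|\partial_\theta v\|^2$.

Each $\|\partial_\theta v\|^2$ is a sum of $P/N_l$ terms of $L^2$ norm at most $C/P$. So
$$\mathbb E\max_\theta\|\partial_\theta v\|^2\le\Big(\sum_\theta\mathbb E\|\partial_\theta v\|^4\Big)^{1/2}\le\frac C{\sqrt{N_l}}.$$
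Poincaré's inequality gives $\mathbb E\,{\rm Var}(\|Qv\|\mid b)\le C/\sqrt w$, and Chebyshev's inequality gives the lower bound. The same calculation without conditioning gives ${\rm Var}\|v\|=o(1)$. Since $\mathbb E\|v\|^2=1$, the upper bound follows.

**Part (ii).** Fix $x$. Revealing the layers in order shows that all the $b_l(j)$ and $t_l(j)$ are independent standard normals. By (2), they determine all $h_l$, $e_l$ and $\hat g_l$, and hence $\phi_x$. As in part (i), the expansion (6) applies given $(x,b,t)$, now with
$$\mu_l=b_le_{l-1}^\top+t_l\hat g_{l-1}^\top .$$
Define
$$r_0(i)=1,\qquad r_l(j)=1+b_l(j)^2+t_l(j)^2,\qquad\pi_l(i)=e_l(i)^2+\hat g_l(i)^2.$$
By Cauchy–Schwarz, $\mu_l(j,i)^2\le r_l(j)\pi_{l-1}(i)$. Let $\phi_x^*$ be the NPF formed from the idealised gates
$$G_l^*(j)=\mathbb 1\{\alpha_{l-1}b_l(j)+\sigma_{l-1}t_l(j)>0\}.$$

*A regularity event.* For a small $c>0$, let $\mathcal G$ be the event that
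$$\sum_i\pi_l(i)r_l(i)\le C\ \text{ for all }l,\qquad\max_{l,j}r_l(j)\le w^{c/d},\qquad\|\phi_x-\phi_x^*\|^2\le Cw^{-c}P.$$
It is determined by $(x,b,t)$. We check that it is overwhelming.

The second condition is a Gaussian tail bound. For the first, the sum equals $2$ when $l=0$. For $l\ge1$, Lemma A.1, equation (2) and $F_l(b)\le1+|b|$ give $\pi_l(i)\le Cr_l(i)/w$. Also $\sum_ir_l(i)^2\le Cw$, by truncation at the second condition and Hoeffding's inequality.

For the third, on the event of Lemma A.1, $G_l(j)\ne G_l^*(j)$ forces
$$|\alpha_{l-1}b_l(j)+\sigma_{l-1}t_l(j)|\le w^{-c}\big(|b_l(j)|+|t_l(j)|\big).$$
These events are independent over $j$ and have probability at most $Cw^{-c}$. So it is overwhelming that at most $Cw^{1-c}$ gates differ in each layer, which gives the third condition.

Since $\langle\phi_x,Bv\rangle^2\le P\|v\|^2$ and $\mathbb E\|v\|^4\le3^d$, the complement of $\mathcal G$ contributes $o(1)$ to the expectation.

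*The conditional second moment.* Fix $(x,b,t)$ in $\mathcal G$, a vector $a\in\mathbb R^P$ and a set $T$. Write $p\sim p'$ if the two paths use the same weight in every layer outside $T$. Group the terms of $\langle a,v_T\rangle$ by equivalence class. The covariance bound after (6), followed by Cauchy–Schwarz within each class, gives
$$\mathbb E[\langle a,v_T\rangle^2\mid x,b,t]\le\frac1P\sum_pa(p)^2\sum_{p'\sim p}\ \prod_{l\in T}r_l(p_l')\pi_{l-1}(p_{l-1}').$$

We bound the inner sum one node at a time, using $r_l\ge1$. If $l+1\notin T$, then $p_l'=p_l$, and node $l$ contributes at most $r_l(p_l)$. If $l+1\in T$, we sum freely over $p_l'$, and the node contributes at most $\sum_i\pi_l(i)r_l(i)\le C$. Adding over $T$ yields
$$\mathbb E[\langle a,v\rangle^2\mid x,b,t]\le\frac CP\sum_pa(p)^2\prod_{l=1}^{d-1}r_l(p_l).\tag{7}$$

*Conclusion.* Apply (7) to $a=B^\top\phi_x$. Put $a^*=B^\top\phi_x^*$ and use $a(p)^2\le2a^*(p)^2+2(a(p)-a^*(p))^2$. On $\mathcal G$ we have $\|a-a^*\|^2\le Cw^{-c}P$ and $\prod_lr_l(p_l)\le w^c$. So the second term contributes at most $C$.

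The vector $a^*$ is determined by $(x,b,G^*)$ and satisfies $\|a^*\|^2\le P$. Because $B=BJ_\beta$, it is supported on paths with all $|b_l(p_l)|\le\beta$. Given $(x,b,G^*)$, the variables $t_l(p_l)$ along such a path are independent standard normals, each restricted to a half-line with endpoint in $[-C,C]$. The conditional mean of $\prod_lr_l(p_l)$ is therefore at most $C$. So the first term also contributes at most $C$. ∎

### B.4 Proof of Theorem 5.1

**Part (i).** Condition on $\mathcal V$; none of the estimates below depends on its value. Put
$$\eta=\varepsilon/5,\qquad M=\lceil(1-2\eta)P\rceil,\qquad N=\lfloor(1-4\eta)P\rfloor.$$
Since $U_n(\mathcal V)$ increases with $n$, we may take $n=\lfloor(1-5\eta)P\rfloor$. Let $J=J_\beta$, and work on the event (1). Then
$${\rm Err}(u)\ge c_\eta\|J(u-v)\|^2\qquad\text{for all }u.\tag{8}$$

Take a singular value decomposition $J\mathcal V=\sum_i\lambda_ia_i{a_i'}^\top$. Here $\lambda_1\ge\lambda_2\ge\dots\ge0$, the $a_i$ form an orthonormal basis of the range of $J$, and the $a_i'$ are orthonormal. These objects are determined by $b$. (If ${\rm rank}\,J<(1-\eta)P$, set the matrices defined below to zero.)

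Let $Q$ project onto ${\rm span}\{a_i:i>M\}$. Its rank is at least $\eta P-1$. By Lemma 4.3(i), with probability $1-o(1)$,
$$\|Qv\|\ge\sqrt\eta/2\qquad\text{and}\qquad\|v\|\le2.$$
If $\lambda_M=0$, then $Qu=0$ for every $u\in U_n(\mathcal V)$, and (8) proves the claim. In that case also set the next two matrices to zero.

Otherwise define
$$A=\sum_i\min\Big(1,\frac{\lambda_i}{\lambda_M}\Big)a_i{a_i'}^\top,\qquad R=\sum_i\min\Big(1,\frac{\lambda_M}{\lambda_i}\Big)a_ia_i^\top,$$
where $\lambda_M/0=\infty$. Both have norm at most one, and
$$R=RJ,\qquad R\mathcal V=\lambda_MA,\qquad\|A\|_F^2\ge M,\qquad\|Rv\|\ge\|Qv\|.$$
By (8), every $u\in U_n(\mathcal V)$ satisfies
$${\rm Err}(u)\ge c_\eta\|R(u-v)\|^2\ge c_\eta\,{\rm dist}\big(Rv,\ {\rm span}\{A\phi_{x_s}:s\in[n]\}\big)^2.\tag{9}$$

Generate the sample by drawing $N$ independent inputs and keeping a uniformly random subset of size $n$. We check the three hypotheses of Lemma 4.2 on the $N$ inputs.

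1. We have $N\le\|A\|_F^2-2\eta P$. By Lemma 4.1 and a union bound, with probability $1-o(1)$ each $A\phi_{x_s}$ is at distance at least $c_1\sqrt P$ from the span of the others, for a constant $c_1>0$.

2. Apply Lemma 4.3(ii) with $B=A^\top R$. By Markov's inequality, with probability at least $1-\varepsilon/2$,
$$\mathbb E_x\langle A\phi_x,Rv\rangle^2\le C\qquad\text{and}\qquad\sum_{s\le N}\langle A\phi_{x_s},Rv\rangle^2\le CP.$$

3. Apply Lemma A.2 to the row vector $(Rv)^\top A/2$. Together with the first bound in item 2, it gives $\max_s|\langle A\phi_{x_s},Rv\rangle|\le Cw^{-c}\sqrt P$, outside a further event of probability $o(1)$.

Thus Lemma 4.2 applies to $\xi_s=A\phi_{x_s}/(c_1\sqrt P)$ and $\bar v=Rv/\|Rv\|$, with $Y=C$ and $\delta=Cw^{-c}$. The resulting $\kappa$ is bounded below by a positive constant, so $e^{-\kappa/\delta}=o(1)$.

With probability at least $1-\varepsilon/2-o(1)$, the right side of (9) is therefore at least $c_\eta\kappa\eta/4$. This proves (i).

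**Part (ii).** Let $S_n={\rm span}\{\phi_{x_s}:s\in[n]\}$. The minimum-norm interpolant is $\hat u=\Pi_{S_n}v$.

Put $\rho_i=\Pr(\phi_{x_{i+1}}\notin S_i)$, where the probability includes the weights. This sequence is nonincreasing. Also $\sum_i\rho_i\le P$, because the dimension of the span can increase at most $P$ times.

For every fixed $\eta>0$, Lemma 4.1 with $A=I$ gives $\rho_i\ge1-o(1)$ for $i\le(1-2\eta)P$. With $n_1=\lceil(1+\varepsilon/2)P\rceil$, it follows that
$$(1-2\eta-o(1))P+\tfrac{\varepsilon}2P\rho_{n_1}\le P.$$
As $\eta$ is arbitrary, $\rho_{n_1}\to0$.

Let $Q=I-\Pi_{S_{n_1}}$. With probability $1-o(1)$, we have $Q\phi_x=0$ for at least half of the inputs. Lemma A.2 then shows that $\|Q\phi_x\|\le2w^{-c}\sqrt P$ is overwhelming over $x$. Fix this value of $c$. Condition on weights and first $n_1$ inputs for which this holds and $\|v\|\le2$.

Define
$$\zeta_x=Q\phi_x\,\mathbb 1\{\|Q\phi_x\|\le2w^{-c}\sqrt P\},\qquad\Gamma'=\mathbb E_x\zeta_x\zeta_x^\top,\qquad\lambda=w^{-c}.$$
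For each of the remaining $n_2=n-n_1\ge\varepsilon P/3$ inputs, put
$$X_s=(\Gamma'+\lambda I)^{-1/2}\big(\zeta_{x_s}\zeta_{x_s}^\top+\lambda I\big)(\Gamma'+\lambda I)^{-1/2}.$$
These matrices are independent and positive semidefinite. They have mean $I$ and norm at most $L=1+4w^{-c}P$. For such matrices, the matrix Chernoff bound [13] states that $\sum_sX_s\succeq\frac{n_2}2I$ except with probability $Pe^{-n_2/(8L)}$. Here that probability is $o(1)$.

The residual $r=v-\hat u$ is orthogonal to $S_n$. Hence $Qr=r$, and $\langle\zeta_{x_s},r\rangle=0$ for all training inputs. Evaluating the matrix inequality at $(\Gamma'+\lambda I)^{1/2}r$ gives
$$\lambda\|r\|^2\ge\tfrac12\,r^\top(\Gamma'+\lambda I)r.$$
So $r^\top\Gamma'r\le\lambda\|r\|^2\le4\lambda$. The inputs removed by the truncation add at most $4Pe^{-w^c}$ to the error. Thus ${\rm Err}(\hat u)\le5w^{-c}$, and decreasing $c$ completes the proof. ∎

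### B.5 Nonzero Initial Output and Proof of Proposition 5.2

**Nonzero initial output.** Draw two independent output layers on the same hidden layers, with NPVs $v$ and $v'$. Suppose that $u_0+U_n(\mathcal V)$ approximates each of them with error below $c/2$. Then $U_n(\mathcal V)$ approximates $(v-v')/\sqrt2$ with error below $c$.

Jointly with the hidden layers, $(v-v')/\sqrt2$ has the law of $v$. By Theorem 5.1(i), the two approximation events therefore occur together with probability at most $\varepsilon$. Given the hidden layers, the inputs and $(u_0,\mathcal V)$, they are independent and equally likely. By Jensen's inequality, each has probability at most $\sqrt\varepsilon$. ∎

**Proof of Proposition 5.2.** Fix the target. At each input, the output of the value network minus $f(x)$ is a polynomial of degree at most $d$ in $d_{\rm net}$ variables. By [14], any $2n$ such polynomials have at most
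$$\binom{2nd+d_{\rm net}}{d_{\rm net}}\le(2nd+1)^{d_{\rm net}}$$
zero patterns.

The double-sampling bound [15] now applies. For $\eta\ge8/n$, the probability that some exactly fitting value network differs from $f$ on a set of measure above $\eta$ is at most
$$2(2nd+1)^{d_{\rm net}}\,2^{-\eta n/2}.$$
This is $o(1)$ when $\eta=C/\log^3w$ and $n\ge d_{\rm net}\log^4w$.

After clipping, every exactly fitting network therefore has test error at most
$$8\eta\log^2w+\frac{2\,\mathbb E_xf(x)^4}{\log^2w}.$$
Since $\mathbb Ef(x)^4=3\,\mathbb E\|h_{d-1}\|^4\le C$, Markov's inequality shows that this is $o(1)$ with probability $1-o(1)$. ∎
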